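\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\ur}{u_{\mathrm{ref}}}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs of Practical Stability and Local Feasibility Correction for Approximate Nonlinear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learned approximation of a nonlinear model predictive controller must respect the constraints and stabilise the plant. Wang, Margellos and Cannon recently proved a theorem for each requirement, and we give self-contained proofs of both at full strength. The main simplification concerns feasibility correction: for polyhedral constraints and a twice continuously differentiable rollout map, their iteration converges quadratically when started near a feasible point with linearly independent active constraint gradients. We prove this from one convex combination, Taylor's theorem and a sequence of nested balls, with no auxiliary lemma, error bound or majorising sequence. Practical stability holds for feasible controllers of sufficiently small suboptimality, under standard terminal conditions and quadratic cost bounds. For this result we only condense the usual argument.
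\end{abstract}

\section{Introduction}

Nonlinear model predictive control (NMPC) handles constraints by optimising a predicted trajectory at every sampling instant. When this is too slow, the optimiser can be replaced by a neural network trained offline \cite{Parisini1995}. The network's output, however, need be neither feasible nor optimal, so the usual stability theory \cite{Mayne2000} does not apply directly.

Several remedies have been studied, including robust designs that tolerate the approximation error \cite{Hertneck2018} and correction of the output by a quadratic programme \cite{Vaupel2020}. Wang, Margellos and Cannon \cite{Wang2026} iterate such a correction and prove two theorems. Their Theorem~1 derives practical stability from a bound on the suboptimality of a feasible controller. Their Theorem~4 shows that the correction converges locally and quadratically to a feasible input sequence, for polyhedral constraints, a twice continuously differentiable rollout map and the linear independence constraint qualification (LICQ). The first has a short proof. The second is reached through three lemmas on the correction step and the distance to the nonconvex feasible set.

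The correction is a form of Newton's method for inequalities, whose convergence theory goes back to Pshenichnyi \cite{Pshenichnyi1970}, Robinson \cite{Robinson1972} and Daniel \cite{Daniel1973}. Burke and Ferris \cite{Burke1995} treated general convex inclusions, and Ferreira, Gon\c{c}alves and Oliveira \cite{Ferreira2013} gave a semi-local analysis by majorant functions. For unweighted steps, Drusvyatskiy and Lewis \cite{Drusvyatskiy2018} used metric regularity to show that projecting onto linearised constraints approximates the exact projection to second order. These works address more general questions, and their tools are more than the correction theorem needs.

We prove both theorems of \cite{Wang2026} under their original hypotheses, using no outside result beyond elementary analysis. Our contribution is the proof of the correction theorem. A single identity supplies a feasible step proportional to the constraint violation, for active and inactive constraints together. A single inclusion between balls then keeps the iterates near their starting point and yields the limit and the rate. Both devices are known: the convex combination is the one behind Robinson's error bound for convex inequalities \cite{Robinson1975}, and nested balls of this kind appear in Pang \cite[Lemma~3.5]{Pang2015}. The saving comes from applying the first only to the linearised constraints and the second to the violation itself. For the stability theorem we claim no new idea. Our proof is the standard shifting argument \cite{Mayne2000,Wang2026}, arranged as one chain of inequalities and one induction.

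Section~\ref{sec:stability} treats practical stability. Section~\ref{sec:correction} proves the correction theorem and compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The Appendix carries the proof over to convex constraints whose linearised problem is strictly feasible.

\section{Practical Stability of Approximate NMPC}
\label{sec:stability}

Let the plant $x_{k+1}=f(x_k,u_k)$ have an equilibrium $(\xr,\ur)$, compact constraint sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$, and a terminal set $\mathcal X_f\subseteq\mathcal X$. An input sequence $\uu=(u_0,\ldots,u_{N-1})$ generates the predictions $z_0=x$ and $z_{j+1}=f(z_j,u_j)$. It is \emph{feasible at $x$} if $(z_j,u_j)\in\mathcal X\times\mathcal U$ for $j<N$ and $z_N\in\mathcal X_f$. Its cost is
\begin{equation}
    J_N(x,\uu)=\sum_{j=0}^{N-1}\ell(z_j,u_j)+V_f(z_N).
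\end{equation}
We write $V_N(x)$ for the infimum of this cost over feasible sequences, with $V_N(x)=\infty$ if there are none. The terminal conditions are those of \cite{Wang2026}.

\begin{assumption}\label{ass:terminal}
For some $q>0$, $\ell(x,u)\geq q\|x-\xr\|^2$ on $\mathcal X\times\mathcal U$. Also $V_f\geq0$ on $\mathcal X_f$, $\xr\in\mathcal X_f$, and $\ell(\xr,\ur)=V_f(\xr)=0$. A map $\kappa_f:\mathcal X_f\to\mathcal U$ satisfies $f(z,\kappa_f(z))\in\mathcal X_f$ and
\begin{equation}\label{eq:terminal}
    \ell(z,\kappa_f(z))+V_f(f(z,\kappa_f(z)))\leq V_f(z)
\end{equation}
for every $z\in\mathcal X_f$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{Wang2026}}]\label{thm:stability}
Let Assumption~\ref{ass:terminal} hold, and fix $a,b,c>0$, $\beta\geq0$ and $\eta\in[0,q)$. Assume that $\Omega_c=\{x:V_N(x)\leq c\}$ is a neighbourhood of $\xr$, and that each $x\in\Omega_c$ is assigned a feasible sequence $\hat\uu(x)$, with
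\begin{gather}
    a\|x-\xr\|^2\leq V_N(x)\leq b\|x-\xr\|^2,\label{eq:bounds}\\
    J_N(x,\hat\uu(x))\leq V_N(x)+\eta\|x-\xr\|^2+\beta.\label{eq:subopt}
\end{gather}
Put $\rho=1-(q-\eta)/b$ and assume $c\geq\beta/(1-\rho)$. Then $\rho\in[0,1)$, and the feedback $u_k=\hat u_0(x_k)$ is recursively feasible and leaves $\Omega_c$ positively invariant. Every trajectory starting in $\Omega_c$ satisfies
\begin{equation}\label{eq:rate}
    \|x_k-\xr\|^2\leq\frac{\rho^k}{a}V_N(x_0)
    +\frac{\beta}{a}\,\frac{1-\rho^k}{1-\rho},\quad k\geq0,
\end{equation}
and hence $\limsup_{k\to\infty}\|x_k-\xr\|\leq\sqrt{\beta/(a(1-\rho))}$.
\end{theorem}

\begin{proof}
Since $V_N(x)\geq q\|x-\xr\|^2$, \eqref{eq:bounds} forces $b\geq q$, so $\rho\in[0,1)$. For $x\in\Omega_c$, drop the first input of $\hat\uu(x)$ and append $\kappa_f(z_N)$. The result is feasible at $x^+=f(x,\hat u_0(x))$ and, by \eqref{eq:terminal}, cheaper by at least $\ell(x,\hat u_0(x))$. With \eqref{eq:subopt} and \eqref{eq:bounds}, this gives
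\begin{align*}
    V_N(x^+)&\leq J_N(x,\hat\uu(x))-q\|x-\xr\|^2\\
    &\leq V_N(x)-(q-\eta)\|x-\xr\|^2+\beta\\
    &\leq\rho V_N(x)+\beta.
\end{align*}
The numbers $c_k=\rho^kV_N(x_0)+(1-\rho^k)\beta/(1-\rho)$ obey $c_{k+1}=\rho c_k+\beta$, and each is a convex combination of two numbers not exceeding $c$. By induction, $V_N(x_k)\leq c_k\leq c$ for all $k$. Thus $x_k$ stays in $\Omega_c$, where $\hat\uu$ is feasible, and \eqref{eq:bounds} gives \eqref{eq:rate}.
\end{proof}

Every step of this chain can hold with equality. Take $f(x,u)=u$, $N=1$, $\mathcal X=\mathcal U=\mathcal X_f=[-1,1]$, $\ell(x,u)=V_f(x)=x^2$ and $\kappa_f=0$, with $a=b=c=q=1$. If $\eta+\beta\leq1$, the controller $\hat u_0(x)=\sqrt{\eta x^2+\beta}$ is feasible and attains \eqref{eq:rate} at every $k$.

Theorem~\ref{thm:stability} presupposes a feasible sequence. We now turn to the iteration that \cite{Wang2026} uses to approach one.

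\section{Feasibility Correction}
\label{sec:correction}

\subsection{The Correction Step}

With the initial state fixed, let $X(\uu)$ be the stacked predicted states and let $G(\uu)=DX(\uu)$. For polyhedral constraints, the feasible set is $\mathcal F=\{\uu:h(\uu)\leq0\}$, where
\begin{equation}
    h(\uu)=\begin{bmatrix}C_xX(\uu)-d_x\\ C_u\uu-d_u\end{bmatrix}
\end{equation}
and vector inequalities are read row by row. The correction in \cite{Wang2026} minimises the squared change in states and inputs along the linearised rollout. After the states are eliminated, it is $T(\uu)=\uu+s$, where $s$ solves
\begin{subequations}\label{eq:qp}
\begin{align}
    \min_s\quad&\|s\|^2+\|G(\uu)s\|^2\\
    \mathrm{s.t.}\quad&h(\uu)+Dh(\uu)s\leq0.\label{eq:qp_con}
\end{align}
\end{subequations}
The objective is a positive definite quadratic form, so a unique solution exists whenever \eqref{eq:qp_con} can be met. LICQ at $\ub\in\mathcal F$ means that the gradients of the rows of $h$ vanishing at $\ub$ are linearly independent. We measure infeasibility by
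\begin{equation}
    r(\uu)=\max\{0,\max_i h_i(\uu)\}.
\end{equation}

\subsection{Local Convergence}

\begin{theorem}[{\cite[Theorem~4]{Wang2026}}]\label{thm:correction}
Let $X$ be twice continuously differentiable, and let LICQ hold at $\ub\in\mathcal F$. There is a constant $\gamma$ such that, for all $\uu^0$ close enough to $\ub$, the iteration $\uu^{j+1}=T(\uu^j)$ meets only feasible subproblems and converges to some $\uu^\infty\in\mathcal F$, with
\begin{equation}\label{eq:quadratic}
    \|\uu^{j+1}-\uu^\infty\|\leq\gamma\|\uu^j-\uu^\infty\|^2,\qquad j\geq0.
\end{equation}
\end{theorem}

\begin{proof}
By LICQ, some direction $p$ has $Dh_i(\ub)p<0$ for every active row $i$. After $p$ is shortened,
\begin{equation}\label{eq:slater}
    h(\ub)+Dh(\ub)p<0
\end{equation}
holds in all rows. Multiplying $h$ by a positive constant changes neither $\mathcal F$ nor $T$, so we may assume that the left side is below $-\one$. For $\uu$ near $\ub$, continuity gives $h(\uu)+Dh(\uu)p\leq-\one$ and $r=r(\uu)\leq1$, and therefore
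\begin{align}
    h(\uu)+Dh(\uu)(rp)
    &=(1-r)h(\uu)+r\bigl(h(\uu)+Dh(\uu)p\bigr)\notag\\
    &\leq(1-r)r\one-r\one\leq0.\label{eq:key}
\end{align}
Thus $rp$ is feasible for \eqref{eq:qp}, and the optimal step costs no more than $rp$ does. If $B>0$ bounds $\|p\|+\|G(\uu)p\|$ near $\ub$, then
\begin{equation}\label{eq:step}
    \|T(\uu)-\uu\|\leq Br(\uu).
\end{equation}
In particular, $T(\uu)\to\ub$ as $\uu\to\ub$. By \eqref{eq:qp_con}, $h(T(\uu))$ is at most the Taylor remainder of $h$, which is $O(\|T(\uu)-\uu\|^2)$. Hence, for some constant $K$ and all $\uu$ near $\ub$,
\begin{equation}\label{eq:residual}
    r(T(\uu))\leq Kr(\uu)^2.
\end{equation}

Fix a closed ball $W$ about $\ub$ on which \eqref{eq:key}--\eqref{eq:residual} hold and $Kr\leq\frac12$. Let $S(\uu)$ be the closed ball with centre $\uu$ and radius $2Br(\uu)$. For $\uu\in W$, applying $T$ moves the centre by at most half the radius and at least halves the radius, so
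\begin{equation}\label{eq:nested}
    S(T(\uu))\subseteq S(\uu).
\end{equation}
Since $r$ is continuous and $r(\ub)=0$, we have $S(\uu^0)\subseteq W$ for $\uu^0$ near $\ub$. By \eqref{eq:nested}, all the iterates then exist, and the balls $S(\uu^j)\subseteq W$ are nested and shrink to a point $\uu^\infty$. This point is feasible because $r(\uu^\infty)=\lim_j r(\uu^j)=0$. Finally, if $L$ is a Lipschitz constant of $r$ on $W$, then
\begin{align*}
    \|\uu^{j+1}-\uu^\infty\|&\leq2Br(\uu^{j+1})\leq2BKr(\uu^j)^2\\
    &\leq2BKL^2\|\uu^j-\uu^\infty\|^2.\qedhere
\end{align*}
\end{proof}

LICQ was used only to obtain \eqref{eq:slater}, which is the Mangasarian--Fromovitz condition, and smoothness only through a Lipschitz bound on $G$ near $\ub$. The theorem therefore holds under these weaker hypotheses as well.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{Wang2026} also moves along a fixed inward direction by an amount proportional to the violation, but it measures progress by $\dist(\uu,\mathcal F)$. Its Lemma~5 constructs the step, treating active and inactive rows separately. Its Lemma~6 integrates along that step to prove an error bound for the nonlinear constraints, and locates a nearest feasible point to prove the converse bound. Its Lemma~7 converts the Taylor estimate back into a distance. An induction on two estimates and a summation of the steps then give convergence.

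In the proof above, \eqref{eq:key} replaces the case distinction and \eqref{eq:nested} replaces the two estimates and the summation. The error bound, the nearest point and the conversions between distance and violation are not needed at all. Indeed, the distance estimates now follow from the theorem's proof. For $\uu$ near $\ub$, the ball $S(\uu)$ contains a feasible point, namely the limit of the iteration from $\uu$. A nearest feasible point to $\uu$ lies within $2\|\uu-\ub\|$ of $\ub$, and so in $W$. Consequently
\begin{equation}
    r(\uu)/L\leq\dist(\uu,\mathcal F)\leq2Br(\uu),
\end{equation}
where we take $L>0$. Together with \eqref{eq:step} and \eqref{eq:residual}, this recovers Lemmas~6 and~7 of \cite{Wang2026}.

Estimates of the form \eqref{eq:step} and \eqref{eq:residual} are the classical basis for analysing Newton's method for inequalities, and we claim no priority for them. The difference lies in what is needed to obtain and use them. Robinson \cite{Robinson1972} works with convex processes and a Kantorovich-type argument. In \cite{Ferreira2013}, the step bound is assumed, or imported from the regularity theory of \cite{Burke1995}, and the iterates are compared with a scalar Newton sequence. In \cite[Theorem~4.4]{Drusvyatskiy2018}, the one-step estimate rests on metric regularity of the optimality system. Pang's balls \cite{Pang2015} have radii proportional to the distance from the feasible set, and their use relies on a local metric inequality. Here \eqref{eq:key} and \eqref{eq:nested} suffice. Those methods do give more in other directions, such as equality constraints and semi-local criteria, which Theorem~\ref{thm:correction} does not address.

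\section{Conclusion}
\label{sec:conclusion}

We have reproved the two theorems of \cite{Wang2026} without adding hypotheses. The stability proof is a condensed form of the usual one, and its bound can be attained. For the correction theorem, working with the constraint violation removes all three supporting lemmas and gives the quadratic rate directly for the iterates. As in \cite{Wang2026}, this guarantee is local, and feasibility is assured only in the limit.

\appendix[Convex Constraints]

It is remarked without proof in \cite{Wang2026} that the correction theorem extends to smooth convex constraints, and the example there has an ellipsoidal terminal set. Our argument covers this case and does not require smooth constraint functions. Let $\mathcal F=\{\uu:\varphi(X(\uu),\uu)\leq0\}$, where $\varphi$ is finite and convex; finitely many such constraints are merged by taking their maximum. Replace \eqref{eq:qp_con} by $m_{\uu}(s)\leq0$, where
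\begin{equation}
    m_{\uu}(s)=\varphi\bigl(X(\uu)+G(\uu)s,\;\uu+s\bigr).
\end{equation}

\begin{proposition}
Let $G$ exist and be Lipschitz near $\ub\in\mathcal F$, and let $m_{\ub}(p)<0$ for some $p$. Then the conclusions of Theorem~\ref{thm:correction} hold for this iteration.
\end{proposition}

\begin{proof}
Scale $\varphi$ so that $m_{\ub}(p)<-1$, and put $r(\uu)=\max\{0,m_{\uu}(0)\}$. A finite convex function is locally Lipschitz, so $r$ is Lipschitz near $\ub$, and there $m_{\uu}(p)\leq-1$ and $r=r(\uu)\leq1$. Convexity gives
\[
    m_{\uu}(rp)\leq(1-r)r-r\leq0.
\]
The subproblem thus has a nonempty closed convex feasible set, and its solution $s$ satisfies \eqref{eq:step}. Since $X(\uu+s)=X(\uu)+G(\uu)s+O(\|s\|^2)$ and $\varphi$ is locally Lipschitz,
\[
    \varphi(X(\uu+s),\uu+s)\leq m_{\uu}(s)+O(\|s\|^2)\leq O(r^2),
\]
which is \eqref{eq:residual}. The last paragraph of the proof of Theorem~\ref{thm:correction} now applies unchanged.
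\end{proof}

\end{document}
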